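# Optimality of loss Lipschitzification for efficient online linear regression on ℓ¹-balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online linear regression on an $\ell^1$-ball of radius $U$ in $\mathbb R^d$, when the reference predictors are forgiven part of their loss outside the range of the observations. Gerchinovitz and Yu showed how to compete efficiently with the *Lipschitzified* loss, which is continued linearly outside this range. We ask whether more can be forgiven. With unlimited computation, one can go down to the clipped loss. In polynomial time, under a bipartite planted clique conjecture, the usual rate $U\sqrt{T\ln d}$ is attainable if and only if the benchmark lies everywhere above the Lipschitzified loss. We then determine the price of crossing this boundary. If the benchmark gives a weight $0<\theta<2/3$ to the clipped loss and the rest to the square loss, the optimal polynomial-time regret is, up to logarithmic factors,
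$$\min\bigl\{T,\ d,\ U(\sqrt T+d^{3/4}),\ U^{8/5}T^{3/5}\bigr\}.$$
The upper bound is unconditional. For fixed $U$, two purely computational regime transitions appear, at $d=T^{2/3}$ and $d=T^{4/5}$. Under a planted satisfiability conjecture, the constant $2/3$ cannot be increased.

## 1. Introduction

In this paper, we study how demanding the benchmark of online linear regression can be made if the forecaster must remain efficient. When the observations lie in $[-Y,Y]$, a linear prediction outside this interval would be clipped before being used. The usual regret nevertheless charges the reference predictor for its whole overshoot.

Gerchinovitz and Yu [1] removed part of this charge. They replaced the loss outside $[-Y,Y]$ by its tangents at the endpoints, and their LEG algorithm competes with this smaller loss. The Lipschitzified loss lies between the original loss and its clipped version, and it is the smallest convex continuation. A forecaster, however, need not minimize a convex function or predict linearly. *Can an efficient forecaster compete with anything smaller, and at what price?*

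### 1.1. Setting

Fix $\alpha\ge2$. At each time $t=1,\dots,T$, the forecaster receives $x_t\in\mathbb R^d$, predicts $\hat y_t$, observes $y_t$, and pays $|y_t-\hat y_t|^\alpha$. The data are arbitrary, subject to known bounds $\|x_t\|_\infty\le X$ and $|y_t|\le Y$. We take $X=Y=1$. The general case follows by replacing $U$ with $UX/Y$ and multiplying regrets by $Y^\alpha$. We may assume that $|\hat y_t|\le1$.

A *benchmark loss* is a continuous function $\psi:[-1,1]\times\mathbb R\to\mathbb R_+$ such that $\psi(y,p)=|y-p|^\alpha$ whenever $|p|\le1$. With $[p]=\max\{-1,\min\{1,p\}\}$, the three benchmark losses appearing in [1] are
$$\ell^{\rm clip}(y,p)=|y-[p]|^\alpha,\qquad \tilde\ell(y,p)=\ell^{\rm clip}(y,p)+\alpha|y-[p]|^{\alpha-1}|p-[p]|,\qquad \ell(y,p)=|y-p|^\alpha .$$
They satisfy $\ell^{\rm clip}\le\tilde\ell\le\ell$. Let $B_1(U)=\{u\in\mathbb R^d:\|u\|_1\le U\}$. The regret of a possibly randomized forecaster $F$ against $\psi$ is
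$$R_F(\psi;d,T,U)=\sup_{(x_t,y_t)_t}\Bigl\{\mathbb E\sum_{t=1}^T|y_t-\hat y_t|^\alpha-\min_{u\in B_1(U)}\sum_{t=1}^T\psi(y_t,u\cdot x_t)\Bigr\}.$$
All benchmarks give the same regret when $U\le1$. We assume throughout that $U\ge2$ and $T\ge2$.

A forecaster is *efficient* if, given $(d,T,U)$, it runs in time polynomial in these three quantities. As is customary, we count operations on real numbers and allow exact Gaussian sampling.

### 1.2. Contributions and related works

Our first contribution (Section 2) is a dichotomy. Without computational constraints, every $\psi\ge\ell^{\rm clip}$ allows a regret of order $U\sqrt{T\ln(2d)}$. If $\psi\ge\tilde\ell$, this rate is obtained efficiently from the $\mathrm{EG}^\pm$ algorithm [2], as shown in [1]. We prove that if $\psi<\tilde\ell$ anywhere, by any amount, then efficient forecasters can be forced to have nearly linear regret at $T=U^4$.

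Earlier optimality results for convex surrogates concern restricted families of methods [3, 4]. Chen and Yu [5] showed that the sequential ridge forecaster can have linear regret against clipped linear predictors. Superpolynomial hardness is known for agnostic learning of halfspaces and of single neurons [6, 7], and for fully clipped predictors, results of that kind are stronger than ours. They use a link function that is flat on a half-line, so that large values of $u\cdot x$ can be free of charge. Our benchmarks may keep growing in both directions and may be arbitrarily close to a convex loss.

Our second contribution (Section 3) is the optimal polynomial-time rate for mixtures of the square loss and its clipped version. The forecaster relies on defensive forecasting [8, 9], with test functions that are quadratic in $u$. It splits each round according to a leverage score. This step and its determinant analysis are inspired by the online row sampling of Cohen, Musco and Pachocki [10]. To our knowledge, neither the dichotomy nor these rates were known.

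The lower bounds in both sections rest on a conjecture of Brennan and Bresler [11]. The reduction adapts their dense Bernoulli rotations, in the line of work on sparse principal components started by Berthet and Rigollet [12]. Using an improper learner as a test is also a known idea; see [13], as well as [14] for sparse regression and [15] for tracking regret.

Finally, in Section 4, we show that the range of mixtures covered by our forecaster cannot be extended past $2/3$, under a conjecture of Feldman, Perkins and Vempala [16]. The proof matches two moments where the upper bound used a quadratic inequality. Such a duality is familiar from statistical query lower bounds [17].

The two reductions and three lemmas are proved in the appendices.

## 2. Optimality of Lipschitzification

### 2.1. Upper bounds

Part (a) below is the result of [1] when $Y$ is known. Part (b) observes that the Maurey-type argument of [1] does not require convexity.

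**Proposition 1 (Upper bounds).** *Let $\psi$ be a benchmark loss.*

*(a) If $\psi\ge\tilde\ell$, then a forecaster using $O(d)$ operations per round has regret at most $\alpha2^{\alpha-1}U\sqrt{2T\ln(2d)}$.*

*(b) If $\psi\ge\ell^{\rm clip}$, then some forecaster, not necessarily efficient, has regret at most*
$$C_\alpha\min\bigl\{T,\ d\ln(TU),\ U\sqrt{T\ln(2d)}\bigr\},$$
*where $C_\alpha$ depends only on $\alpha$.*

**Proof.** (a) The functions $u\mapsto\tilde\ell(y_t,u\cdot x_t)$ are convex, with gradients bounded by $\alpha2^{\alpha-1}$ in sup norm. Run $\mathrm{EG}^\pm$ on them and predict $[\hat u_t\cdot x_t]$. The claim follows from $\ell^{\rm clip}\le\tilde\ell$ and the standard bound for exponential weights [18, Theorem 2.2].

(b) Set $c_\alpha=\alpha(\alpha-1)2^{\alpha-3}$. The function $p\mapsto\ell^{\rm clip}(y,p)-c_\alpha p^2$ is concave: its second derivative is nonpositive away from $\pm1$, and its derivative can only jump downwards at $\pm1$.

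Given $u\in B_1(U)$, let $\tilde u$ be the average of $M$ independent vectors with mean $u$, each equal to $0$ or to a vertex of $B_1(U)$. By Jensen's inequality,
$$\mathbb E\,\ell^{\rm clip}(y,\tilde u\cdot x)\le\ell^{\rm clip}(y,u\cdot x)+c_\alpha U^2/M .$$
The vector $\tilde u$ lies in a fixed grid of size $N\le\min\{(2d+1)^M,(2M+1)^d\}$. On $[-1,1]$ the $\alpha$-loss is $\eta$-exp-concave with $\eta=(\alpha-1)/(\alpha2^\alpha)$. Exponential weighting of the clipped grid predictions thus has regret at most $c_\alpha TU^2/M+(\ln N)/\eta$, by [18, Theorem 3.2 and Proposition 3.1].

To conclude, use the best of $M=\lceil TU^2\rceil$, $M=\lceil U\sqrt{T/\ln(2d)}\rceil$, and the null forecaster, whose regret is at most $T$. ∎

### 2.2. Lower bound

Consider a matrix $A\in\{-1,1\}^{Kb\times d'}$ whose rows are divided into $K$ blocks of size $b$. In the *null* model, its entries are independent and uniform. In the *planted* model, one further draws a uniform row in each block and a uniform set of $k$ columns, and sets all entries at their intersections to $1$. The following is the $k$-part bipartite planted clique conjecture.

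**Conjecture 1 ([11, Conjecture 2.3]).** *If $Kb$ and $d'$ are polynomially related, $K=o(\sqrt{Kb})$ and $k=o(\sqrt{d'})$, then no randomized polynomial-time test distinguishes the two models with error probability tending to $0$.*

**Theorem 1 (Optimality of Lipschitzification).** *Assume Conjecture 1. Let $\psi$ be a benchmark loss such that $\psi<\tilde\ell$ at some point. There is $c>0$ such that every efficient forecaster $F$ satisfies, for infinitely many $T$,*
$$R_F(\psi;d,T,U)\ge\frac{cT}{\ln^{12}T}\qquad\text{with } d=T,\quad U=T^{1/4}.$$

For these parameters, both bounds of Proposition 1 are of order $T^{3/4}\sqrt{\ln T}$. Hence the rate $U\sqrt{T\ln(2d)}$ is efficiently attainable if and only if $\psi\ge\tilde\ell$. For instance, it is lost if the linear parts of $\tilde\ell$ are made one percent less steep. Theorem 2 below shows that the exponent $1/4$ cannot be lowered in general.

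The proof rests on the next proposition. It says that a centered perturbation of the reference prediction can be hidden on the rounds carrying a given label. The reference predictor can therefore exploit any failure of Jensen's inequality for $\psi$.

**Proposition 2 (Hiding a centered perturbation).** *Assume Conjecture 1 and fix a benchmark loss $\psi$. Let the following depend on $T$ and be computable in time polynomial in $T$:*

- *$d$ and $U$, both at most polynomial in $T$;*
- *$y_0\in[-1,1)$, $q\in(0,1)$, and $n>0$;*
- *a centered two-valued random variable $\xi$ with $|\xi|\le\delta$, where $\delta=O(1)$.*

*Let $m$ and $H$ be the minimizer and the minimum of $p\mapsto q|y_0-p|^\alpha+(1-q)|1-p|^\alpha$. Set $\psi^+(y,p)=\max_{|\zeta|\le\delta/\ln T}\psi(y,p+\zeta)$. Suppose that, for some $c>0$ and all large $T$,*
$$q\,\mathbb E\,\psi^+(y_0,m+\xi)+(1-q)\,\psi^+(1,m)\le H-cq\delta, \tag{1}$$
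$$n\le\min\{d,\ qT,\ (U/\delta)^4\},\qquad n\delta\ge\sqrt T\,\ln^{12}T. \tag{2}$$
*Then every efficient forecaster satisfies $R_F(\psi;d,T,U)\ge n\delta/\ln^{12}T$ for infinitely many $T$.*

The proof is given in Appendix A.1.

**Proof (of Theorem 1).** Let $\psi(y_0,p_1)<\tilde\ell(y_0,p_1)$. Then $|p_1|>1$, and by symmetry we may take $p_1>1$. Since $\tilde\ell(1,p_1)=0$, we have $y_0<1$.

Put $\varphi(p)=|y_0-p|^\alpha$, so that $\tilde\ell(y_0,p_1)=\varphi(1)+\varphi'(1)(p_1-1)$. By continuity, there is $m\in(y_0,1)$ with
$$\beta:=\varphi(m)+\varphi'(m)(p_1-m)-\psi(y_0,p_1)>0 .$$
Choose $q$ such that $q(m-y_0)^{\alpha-1}=(1-q)(1-m)^{\alpha-1}$. Then $m$ is the minimizer in Proposition 2.

Let $\xi$ equal $p_1-m$ with probability $\epsilon$, and $-\epsilon(p_1-m)/(1-\epsilon)$ otherwise. Since $\psi(y_0,\cdot)=\varphi$ near $m$,
$$\mathbb E\,\psi(y_0,m+\xi)=\varphi(m)-\epsilon\beta+o(\epsilon)\qquad(\epsilon\to0).$$
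Fix $\epsilon<1/2$ for which this is below $\varphi(m)$, and take $\delta=p_1-m$. None of these choices depends on $T$, so (1) holds by continuity of $\psi$. Condition (2) holds with $n=T\min\{q,\delta^{-4}\}$. ∎

## 3. Optimal rates for efficient forecasters

From now on $\alpha=2$. For $\theta\in(0,1]$, we forgive a fraction $\theta$ of the loss due to overshooting:
$$\psi_\theta=(1-\theta)\,\ell+\theta\,\ell^{\rm clip}.$$
For small $z>0$, we have $\psi_\theta(-1,1+z)=4+(1-\theta)(4z+z^2)<\tilde\ell(-1,1+z)$. Thus Theorem 1 applies to every $\theta>0$. We show that for $\theta<2/3$ the optimal polynomial-time rate is
$$\Gamma(d,T,U)=\min\bigl\{T,\ d,\ U(\sqrt T+d^{3/4}),\ U^{8/5}T^{3/5}\bigr\}.$$

### 3.1. Upper bound

**Theorem 2 (Upper bound).** *Let $0<\theta<2/3$. There is a deterministic efficient forecaster $F$ such that, for an absolute constant $C$,*
$$R_F(\psi_\theta;d,T,U)\le\frac{C}{(2-3\theta)^2}\,\Gamma(d,T,U)\,\ln(dTU).$$

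The table gives the optimal rates for fixed $U$, up to logarithmic factors. The matching lower bounds are in Theorem 3.

| Dimension | All forecasters | Efficient forecasters |
|---|---|---|
| $d\le\sqrt T$ | $d$ | $d$ |
| $\sqrt T\le d\le T^{2/3}$ | $\sqrt T$ | $\sqrt T$ |
| $T^{2/3}\le d\le T^{4/5}$ | $\sqrt T$ | $d^{3/4}$ |
| $d\ge T^{4/5}$ | $\sqrt T$ | $T^{3/5}$ |

The first transition is the one found in [1]. The other two are computational. In fixed dimension the regret remains logarithmic in $T$, although the benchmark is not convex.

The proof bounds the regret by a quadratic function of $u$. Its quadratic part is controlled spectrally on rounds of low leverage, and entry by entry on the remaining rounds.

**Proof (of Theorem 2).** Write $m_t\in[-1,1]$ for the prediction at time $t$, and set
$$e_t=y_t-m_t,\qquad v_t=1-m_t^2,\qquad w_t=(x_t,m_t),\qquad \bar u=(u,-1),\qquad z_t=\bar u\cdot w_t .$$
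Let $D=d+1$, $V=U+1$, $\gamma=(2-3\theta)/4$ and $\Lambda=2\ln(2DTV)$. Then $w_t\in[-1,1]^D$ and $\|\bar u\|_2\le\|\bar u\|_1\le V$. Since $|y_t|\le1$,
$$e_t^2\le v_t-2m_te_t,\qquad v_t-m_te_t=1-m_ty_t\in[0,2]. \tag{3}$$

**Step 1: the prediction rule.** We write $S\preccurlyeq S'$ if
$$S\le S'+\sum_{t=1}^Te_tf_t(m_t)$$
for all data, all predictions, and all $u\in B_1(U)$. Here the $f_t:[-1,1]\to\mathbb R$ must be continuous, determined by $x_t$ and the past, and independent of $u$. Such relations can be added, chained, and multiplied by positive constants.

If the regret is $\preccurlyeq R$ for a number $R$, then some forecaster has regret at most $R$. Indeed, predict $1$ if $f_t(1)\ge0$. Otherwise predict $-1$ if $f_t(-1)\le0$, and a zero of $f_t$ in the remaining case. Then $e_tf_t(m_t)\le0$ whatever $y_t$ is. This is the defensive forecasting rule [8].

**Step 2: splitting each round.** Let $\bar v_t=\max\{v_t,1/T\}$ and $B_0=V^{-2}I_D$. Define recursively
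$$h_t^0=w_t^\top B_{t-1}^{-1}w_t,\qquad h_t=\frac{h_t^0}{1+\gamma h_t^0},\qquad s_t=\frac{\gamma\bar v_t}{\max\{\gamma\bar v_t,4h_t\}},\qquad a_t=\frac{\theta s_tm_t}{\bar v_t},$$
$$B_t=B_{t-1}+(\gamma+a_te_t)\,w_tw_t^\top .$$
Given $x_t$ and the past, $h_t$, $s_t$ and $a_t$ are continuous functions of $m_t$.

We have $|a_t|h_t\le\gamma/4\le1/8$, and therefore
$$\frac{\det B_t}{\det B_{t-1}}=(1+\gamma h_t^0)(1+a_te_th_t)\ge\frac34 .$$
As the update has rank one, $B_t-\frac34B_{t-1}$ is positive semidefinite. By induction, all the $B_t$ are positive definite. In particular,
$$-\sum_t(\gamma+a_te_t)z_t^2=\bar u^\top(B_0-B_T)\bar u\le1. \tag{4}$$

Next, we use $\ln(1+\gamma h_t^0)\ge\gamma h_t$ and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Since $|a_t|v_t\le1$, we also have $a_t^2h_t^2v_t\le\gamma h_t/4$. Together with (3), this gives
$$\ln\frac{\det B_t}{\det B_{t-1}}\ge\frac{3\gamma}4h_t+e_t\bigl(a_th_t+2m_ta_t^2h_t^2\bigr).$$
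Moreover $|a_t|\le T$, so that $\operatorname{tr}(B_T)/D\le V^{-2}+3T^2$. The arithmetic-geometric mean inequality yields $\ln(\det B_T/\det B_0)\le D\Lambda$. Hence $\sum_th_t\preccurlyeq4D\Lambda/(3\gamma)$.

Finally, $s_t<1$ implies $v_t\le4h_t/\gamma$. It follows that
$$\sum_t(1-s_t)v_t\preccurlyeq Q:=6D\Lambda/\gamma^2 . \tag{5}$$

**Step 3: a quadratic bound on the regret.** With $\Delta=\ell-\ell^{\rm clip}$, the regret against $u$ at time $t$ is
$$r_t=2e_tz_t-z_t^2+\theta\Delta(y_t,u\cdot x_t).$$
We bound a fraction $s_t$ of $\Delta$ by Lemma 1(ii) in Appendix B, with parameter $1/T$. We bound the rest either by Lemma 1(i), or by Lemma 1(ii) with a parameter $\tau\in(0,1/2]$. Since $1-3\theta/2=2\gamma$, we obtain
$$r_t\le(2e_tz_t-\gamma z_t^2)-(\gamma+a_te_t)z_t^2+\frac4T+(1-s_t)\rho_t,$$
where $\rho_t$ may be taken to be either of
$$\rho_t^{\rm(i)}=8(v_t-m_te_t),\qquad \rho_t^{\rm(ii)}=\frac{-\theta m_te_tz_t^2+2\tau^2(v_t-m_te_t)}{\max\{v_t,\tau\}} .$$
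Summing over $t$ and using (4),
$$\sum_tr_t\le5+\sum_t(2e_tz_t-\gamma z_t^2)+\sum_t(1-s_t)\rho_t. \tag{6}$$

**Step 4: the bound of order $d$.** Run the sequential ridge forecaster [19, 20], with regularization parameter $V^{-2}$, on the inputs $w_t$ and the observations $e_t/\gamma\in[-2/\gamma,2/\gamma]$. Its prediction $\hat z_t$ is continuous in $m_t$. By [19, Theorem 1],
$$\sum_t(\hat z_t-e_t/\gamma)^2\le\sum_t(z_t-e_t/\gamma)^2+V^{-2}\|\bar u\|_2^2+\frac{4D}{\gamma^2}\ln(1+TV^2).$$
Expanding the squares gives $\sum_t(2e_tz_t-\gamma z_t^2)\preccurlyeq\gamma+4D\Lambda/\gamma$. By (5) and by (6) with $\rho_t^{\rm(i)}$,
$$\sum_tr_t\preccurlyeq6+4D\Lambda/\gamma+8Q=O(d\Lambda/\gamma^2). \tag{7}$$

**Step 5: the other bounds.** We now use (6) with $\rho_t^{\rm(ii)}$. Lemma 2, applied with $g_t=w_t$, $G_t=1$ and $\eta=1/(2\sqrt T)$, gives
$$\sum_t2e_tz_t\preccurlyeq5V\Lambda\sqrt T .$$

For the last sum in (6), set
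$$G_t=\frac{\theta(1-s_t)m_t}{\max\{v_t,\tau\}},\qquad N_\tau=\sum_t\frac{(1-s_t)v_t}{\max\{v_t,\tau\}} .$$
Then $|G_t|\le1/\tau$ and $\sum_tv_tG_t^2\le N_\tau/\tau$. Also $z_t^2=\langle\bar u\bar u^\top,w_tw_t^\top\rangle$, and the entries of $\bar u\bar u^\top$ have $\ell^1$-norm at most $V^2$. Lemma 2 with $g_t=w_tw_t^\top$ and $\eta=\tau^3/V^2\le\tau/2$ yields
$$-\sum_te_tG_tz_t^2\preccurlyeq V^4\Lambda/\tau^3+\tau^2N_\tau .$$
The remaining part of $\sum_t(1-s_t)\rho_t^{\rm(ii)}$ is $\preccurlyeq2\tau^2N_\tau$.

We have $N_\tau\le T$, and $N_\tau\preccurlyeq Q/\tau$ by (5). Using whichever bound is smaller,
$$\sum_tr_t\preccurlyeq5+5V\Lambda\sqrt T+\frac{V^4\Lambda}{\tau^3}+3\min\{\tau^2T,\ \tau Q\}. \tag{8}$$
We tune $\tau$ in two ways.

- With $\tau=(V^4/T)^{1/5}$, the bound (8) is $O(\Lambda V^{8/5}T^{3/5})$. If this $\tau$ exceeds $1/2$, then $T\le4V^{8/5}T^{3/5}$ and the null forecaster suffices.
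- With $\tau=VD^{-1/4}$, the bound (8) is $O\bigl(\Lambda\gamma^{-2}V(\sqrt T+D^{3/4})\bigr)$. If this $\tau$ exceeds $1/2$, then $D\le2VD^{3/4}$ and (7) suffices.

Knowing $(d,T,U)$, we select the best guarantee among these two, (7), and that of the null forecaster.

**Step 6: running time.** With rank-one updates of the inverse matrices, each $f_t$ can be evaluated in $O(d^2)$ operations. The eigenvalues of $B_t$ are at least $(3/4)^tV^{-2}$, and all other denominators are at least inverse polynomial. So $f_t$ is Lipschitz with constant $2^{O(T)}\mathrm{poly}(d,U)$. In $O(T+\ln(dU))$ steps, bisection finds a point where $|f_t|\le1/(2T)$. Using this point instead of an exact zero adds at most $1$ to the regret. ∎

### 3.2. Lower bound

**Theorem 3 (Lower bound).** *Let $\theta\in(0,1]$.*

*(a) Every forecaster satisfies $R_F(\psi_\theta;d,T,U)\ge\frac14\min\{T,d,U\sqrt T\}$.*

*(b) Assume Conjecture 1. Let $d=\lceil T^{\beta}\rceil$ and $U=2T^{\beta'}$ for rationals $\beta>0$ and $\beta'\ge0$. There is $c>0$ such that every efficient forecaster satisfies, for infinitely many $T$,*
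$$R_F(\psi_\theta;d,T,U)\ge c\,\Gamma(d,T,U)/\ln^{12}T .$$

In the hard sequences of part (b), the label $-1$ has a small frequency $q$. The best constant prediction is then within $2q$ of the point where clipping starts. A hidden perturbation of size $4q$ crosses this point and gains about $q^2T$ in total. In high dimension, it can be hidden as long as $qT\lesssim(U/q)^4$, which explains the exponent $3/5$.

**Proof.** (a) This is a standard argument. Since $\psi_\theta\le\ell$, it is enough to consider the benchmark $\ell$. Let $r$ be the largest power of two not exceeding $\min\{d,T\}$, and let $T'=r\lfloor T/r\rfloor\ge T/2$.

During $T'$ rounds, let the inputs cycle through the rows of an $r\times r$ Hadamard matrix, padded with zeros, and let the labels be independent uniform signs. Afterwards take $x_t=0$ and $y_t=0$. The expected loss of any forecaster is at least $T'$.

For $j\le r$, Khintchine's inequality shows that $S_j=\sum_ty_tx_{t,j}$ satisfies $\mathbb E|S_j|\ge\sqrt{T'/2}$. Let $u_j=\pm a$ have the sign of $S_j$, where $a=\min\{U/r,1/\sqrt{2T'}\}$, and let $u_j=0$ for $j>r$. The expected regret is at least
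$$r\bigl(2a\sqrt{T'/2}-a^2T'\bigr)\ge ra\sqrt{T'/2}=\min\bigl\{U\sqrt{T'/2},\ r/2\bigr\},$$
which proves (a).

(b) Set
$$\Gamma_1=\min\{T,d,U\sqrt T\},\qquad \Gamma_2=\min\{T,d,Ud^{3/4},U^{8/5}T^{3/5}\}.$$
Then $\Gamma\le2\max\{\Gamma_1,\Gamma_2\}$, and both $\Gamma_1$ and $\Gamma_2$ are of the order of a power of $T$. If $\Gamma_2=O(\Gamma_1)$, the claim follows from (a). Otherwise $\Gamma_1=U\sqrt T$ for large $T$, so that $\Gamma_2\ge T^{1/2+\epsilon}$ for some $\epsilon>0$ and all large $T$.

In the latter case, let $n_0=\min\{d,T,(UT)^{4/5}\}$ and $\delta_0=\min\{1,Un_0^{-1/4}\}$. Then $n_0\le\delta_0T$, and
$$n_0\delta_0=\min\bigl\{d,\,T,\,(UT)^{4/5},\,Ud^{3/4},\,UT^{3/4},\,U^{8/5}T^{3/5}\bigr\}=\Gamma_2,$$
because $(UT)^{4/5}$ and $UT^{3/4}$ are weighted geometric means of $T$ and $U^{8/5}T^{3/5}$.

We apply Proposition 2 with
$$y_0=-1,\qquad q=\theta\delta_0/8,\qquad \delta=4q,\qquad n=\theta n_0/8,$$
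and with $\xi$ uniform on $\{-\delta,\delta\}$. Here $n\delta=\theta^2\Gamma_2/16$, and (2) holds.

It remains to check (1). We have $m=1-2q$ and $\Delta(-1,m+\delta)\ge8q$. Since $q\le\theta/8$,
$$\mathbb E\,\psi_\theta(-1,m+\xi)\le(1+m)^2+16q^2-4\theta q\le(1+m)^2-\theta\delta/2 .$$
Replacing $\psi_\theta$ with $\psi_\theta^+$ increases the left-hand side by $O(\delta/\ln T)$. Moreover,
$$\psi_\theta^+(1,m)\le(2q+\delta/\ln T)^2=(1-m)^2+O(q\delta/\ln T).$$
Thus (1) holds with $c=\theta/4$. ∎

## 4. Extension to larger clipping weights

The restriction $\theta<2/3$ in Theorem 2 comes from the constant $3/2$ in Lemma 1. We now show that the problem itself changes at this value.

A *$k$-clause* is an ordered tuple of $k$ literals on distinct variables among $N$. Let $\mu$ be a law on $\{-1,1\}^k$ and let $\chi\in\{-1,1\}^N$ be an assignment. A *planted clause* is drawn with probability proportional to $\mu(\omega)$, where $\omega$ lists the values of its literals under $\chi$. The following is a special case of [16, Conjecture 1.5].

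**Conjecture 2.** *Let $\mu$ have full support and uniform two-dimensional marginals, and let $\epsilon>0$. No randomized polynomial-time test distinguishes $N^{3/2-\epsilon}$ independent uniform clauses from as many planted clauses, with error probability tending to $0$ uniformly in $\chi$.*

**Theorem 4 (The threshold $2/3$).** *Assume Conjecture 2 and let $2/3<\theta\le1$. There is $c>0$ such that, for every $\epsilon\in(0,1/2)$, every efficient forecaster satisfies, for infinitely many $d$,*
$$R_F(\psi_\theta;d,T,U)\ge cT\qquad\text{with } T=\lfloor d^{3/2-\epsilon}\rfloor,\quad U=d .$$

The proof is given in Appendix A.2. A regret of order $d\ln(dTU)$ is thus attainable for every $\theta$ with unlimited computation. It is attainable efficiently when $\theta<2/3$, and not when $\theta>2/3$.

We have not determined the optimal polynomial-time rate for $\theta\ge2/3$, nor for benchmarks with linear tails less steep than those of $\tilde\ell$. Adaptation to unknown $U$, $X$, $Y$ and $T$, in the spirit of [1], is also left open.

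## Appendix A. Proofs

### A.1. Proof of Proposition 2

Let $\lambda=\ln T$ and
$$b=\lfloor\sqrt n/\lambda^5\rfloor,\qquad K=\lfloor b/\lambda\rfloor,\qquad k=\lceil b\lambda^4\rceil,\qquad L=\lfloor b/q\rfloor,\qquad T_0=KL .$$
By (2) and $\delta=O(1)$, both $b$ and $d$ are polynomially related to $T$. We also have $K=o(\sqrt{Kb})$ and $k=o(\sqrt d)$. So Conjecture 1 applies with $d'=d-1$. Finally, $T_0\sim n/(q\lambda^{11})$, so $T_0\le T$ for large $T$.

**Step 1: construction of the data.** Each block $A^{(i)}\in\{-1,1\}^{b\times d'}$ of $A$ is turned into $L$ rounds, using fresh randomness.

Draw $L$ independent labels, equal to $y_0$ with probability $q$ and to $1$ otherwise. Form $\Xi\in\mathbb R^{L\times b}$ as follows: its row $t$ consists of independent copies of $\xi$ if $y_t=y_0$, and is zero otherwise.

With probability at least $1-e^{-b/3}$, at most $2b$ labels equal $y_0$. A matrix of size at most $2b\times b$ with independent centered entries bounded by $\delta$ has operator norm at most
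$$\sigma:=C_0\delta\sqrt b$$
with probability at least $1-2e^{-b}$, where $C_0$ is an absolute constant [21, Theorem 4.4.5]. Set $P=\Xi/\sigma$ if $\|\Xi\|_{\rm op}\le\sigma$, and $P=0$ otherwise. With probability tending to $1$, the first case occurs in all $K$ blocks.

Let $G\in\mathbb R^{b\times d'}$ and $G'\in\mathbb R^{L\times d'}$ have independent standard Gaussian entries. Define
$$Z_{rj}=A^{(i)}_{rj}\,|G_{rj}|,\qquad W=PZ+(I_L-PP^\top)^{1/2}G' .$$
The input at round $t$ of the block is
$$x_t=\bigl(1,[W_{t1}/\lambda],\dots,[W_{td'}/\lambda]\bigr)\in[-1,1]^d .$$

**Step 2: the null model.** Here $Z$ has independent standard Gaussian entries. Conditionally on the labels and on $\Xi$, so does $W$. The inputs are therefore independent of the labels.

**Step 3: the planted model.** Let $J$ be the set of planted columns and let $r_i$ be the planted row of block $i$. Write $\xi_t=\Xi_{t,r_i}$ for a round $t$ of that block, and $\kappa_0=\sqrt{2/\pi}$.

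Let $u$ have weight $m$ on the constant coordinate, weight $\sigma\lambda/(\kappa_0k)$ on each column of $J$, and zero elsewhere. By (2) and $U\ge2$, for large $T$,
$$\|u\|_1\le1+\sigma\lambda/\kappa_0=1+O(U\lambda^{-3/2})\le U .$$

Condition on the planted positions, the labels, and the matrices $\Xi$, and assume that $P=\Xi/\sigma$ in every block. Each planted entry of $Z$ is the absolute value of a standard Gaussian variable. The other entries are standard Gaussian, and all entries are independent. The rows of the matrix $\bigl(P,(I_L-PP^\top)^{1/2}\bigr)$ have unit norm. Hence:

- each $W_{tj}$ is a $1$-Lipschitz function of independent standard Gaussian variables, and different columns involve different variables;
- the mean of $W_{tj}$ is $\kappa_0\xi_t/\sigma\in[-1,1]$ if $j\in J$, and $0$ otherwise.

By Gaussian concentration and a union bound, all $|W_{tj}|$ are at most $\lambda$ with probability tending to $1$. On this event no input is clipped, and
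$$u\cdot x_t=m+\frac{\sigma}{\kappa_0k}\sum_{j\in J}W_{tj}.$$
The right-hand side has mean $m+\xi_t$ and Lipschitz constant $\sigma/(\kappa_0\sqrt k)=O(\delta/\lambda^2)$. By Gaussian concentration again, with probability tending to $1$ it is within $\delta/\lambda$ of its mean for all $t$. In that case,
$$\sum_{t\le T_0}\psi(y_t,u\cdot x_t)\le\sum_{t\le T_0}\psi^+(y_t,m+\xi_t). \tag{9}$$

**Step 4: conclusion.** Without the conditioning, the terms on the right of (9) are i.i.d. and uniformly bounded. By (1), their mean is at most $H-cq\delta$. Set
$$g=cq\delta T_0/2\sim cn\delta/(2\lambda^{11}).$$
By (2), $g/\sqrt T\to\infty$. By Chebyshev's inequality, the right-hand side of (9) is at most $T_0H-g$ with probability tending to $1$.

Suppose that an efficient forecaster had regret below $n\delta/\lambda^{12}$ for all large $T$. This is eventually smaller than $g/2$, so Lemma 3 would give a test contradicting Conjecture 1. ∎

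### A.2. Proof of Theorem 4

**Step 1: two perturbations with the same mean and variance.** Let $y=-1$ with probability $q$ and $y=1$ otherwise. Set $m=1-2q$, $H=\operatorname{Var}(y)$ and $\sigma^2=16q^3/(1-q)$. For $M>2$, define:

- $\xi_{-1}=4q$ with probability $q$, and $\xi_{-1}=-4q^2/(1-q)$ otherwise;
- $\xi_1=M$ with probability $\sigma^2/(\sigma^2+M^2)$, and $\xi_1=-\sigma^2/M$ otherwise.

Both variables are taken independent of $y$. They are centered with variance $\sigma^2$, so
$$\mathbb E\,\psi_\theta(y,m+\xi_y)=H+\sigma^2-\theta\,\mathbb E\,\Delta(y,m+\xi_y).$$
Since $\Delta\ge0$, $\Delta(-1,m+4q)\ge8q$ and $\Delta(1,m+M)=(M-2q)^2$,
$$\mathbb E\,\Delta(y,m+\xi_y)\ge(1-q)\,\sigma^2\Bigl(\frac12+\frac{(M-2q)^2}{\sigma^2+M^2}\Bigr).$$
As $\theta>2/3$, we can fix $q$ small and $M$ large so that $\sigma\le1$ and
$$\mathbb E\,\psi_\theta(y,m+\xi_y)<H. \tag{10}$$

**Step 2: realization by pairwise uniform signs.** Let $\epsilon_1>0$ be small and let $k\ge1/\epsilon_1$ be large. For each $y\in\{-1,1\}$, consider three centered laws on the grid $\{(2i-k)/\sqrt k:0\le i\le k\}$:

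1. the law of $(1-\epsilon_1)\xi_y/\sigma$, rounded without bias to a neighboring grid point;
2. the law of $2\xi_y/\sigma$, rounded in the same way;
3. the law of a sum of $k$ independent uniform signs, divided by $\sqrt k$.

Rounding adds at most $1/k$ to the variance. So the first variance lies in $[1-2\epsilon_1,1)$, the second is at least $4$, and the third is $1$. For some $\epsilon_2\in(0,\epsilon_1)$, the mixture with weights $(1-\epsilon_1-\epsilon_2,\epsilon_2,\epsilon_1)$ therefore has variance exactly $1$.

Let $\mu_y$ be the exchangeable law on $\{-1,1\}^k$ under which $k^{-1/2}\sum_j\omega_j$ follows this mixture. It has full support. Its mean and variance give $\mathbb E\,\omega_i=0$ and $\mathbb E\,\omega_i\omega_j=0$ for $i\ne j$, so its two-dimensional marginals are uniform.

The function $\psi_\theta$ is continuous with at most quadratic growth. By (10), we can thus fix $\epsilon_1$, $k$ and $c>0$ such that, when $\omega\sim\mu_y$ given $y$,
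$$\mathbb E\,\psi_\theta\Bigl(y,\ m+\frac\sigma{\sqrt k}\sum_j\omega_j\Bigr)\le H-4c. \tag{11}$$

**Step 3: the reduction.** We use Conjecture 2 with $\mu=\mu_1\otimes\mu_{-1}$, for $2k$-clauses on $N=d-1$ variables, and with $\epsilon/2$ in place of $\epsilon$.

For each of $T$ clauses, draw an independent label $y_t$ as in Step 1. Keep the first half of the clause if $y_t=1$, and the second half otherwise. Let $x_t$ consist of a coordinate equal to $1$, followed by the signed indicator vector of the $k$ literals that were kept.

For uniform clauses, the inputs are independent of the labels. For planted clauses, take $u=(m,\sigma\chi/\sqrt k)\in B_1(d)$. Its losses $\psi_\theta(y_t,u\cdot x_t)$ are i.i.d. and bounded, and their mean is the left-hand side of (11). Their sum is at most $TH-2cT$ with probability tending to $1$. Lemma 3 with $g=2cT$ concludes the proof. ∎

## Appendix B. Lemmas

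The first lemma bounds the gain due to clipping by a quadratic function of the prediction.

**Lemma 1.** *Let $y,m\in[-1,1]$ and $p\in\mathbb R$. Set $z=p-m$, $e=y-m$, $v=1-m^2$ and $\Delta=(y-p)^2-(y-[p])^2$. Then*

*(i) $\ \Delta\le\frac32z^2+8(v-me)$;*

*(ii) for all $\tau\in(0,1/2]$,*
$$\Delta\le\frac32z^2+\frac{-mez^2+2\tau^2(v-me)}{\max\{v,\tau\}} .$$

**Proof.** Both sides of each inequality are affine in $y$, and are unchanged when $(y,m,p)$ is replaced with $(-y,-m,-p)$. It is thus enough to treat $y=-1$. Then $-e=v-me=a$, where $a=1+m$.

For $p\le1$ we have $\Delta\le z^2$. For $p>1$ we have $\Delta=(z+a)^2-4=(p-1)^2+4(p-1)$ and $p-1\le z$. In all cases,
$$\Delta\le z^2+4|z|. \tag{12}$$
If $m<1$, we also have
$$\Delta\le\frac{4z^2}{4-a^2}\le\Bigl(\frac32+\frac m{1-m}\Bigr)z^2. \tag{13}$$
Indeed, for $p>1$ the first inequality is equivalent to $(az-4+a^2)^2\ge0$, and for $p\le1$ it follows from $\Delta\le z^2$. The second is equivalent to $9-m^2\ge8$.

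Claim (i) follows from (13) if $m\le0$. If $m>0$, it follows from (12) and $4|z|\le z^2/2+8$.

For (ii), suppose first that $m\le0$ or $v\ge\tau$. Then $ma/\max\{v,\tau\}\ge m/(1-m)$, and (13) applies. Otherwise $v<\tau$ and $m>1/\sqrt2$, so that $ma^2\ge2$. Then
$$4|z|\le\frac{ma}\tau z^2+\frac{4\tau}{ma}\le\frac{ma}\tau z^2+2\tau a,$$
and (12) applies. ∎

The next lemma is the usual second-order bound for exponential weights, in the notation of Section 3.1.

**Lemma 2.** *Let $g_t\in[-1,1]^N$ and $G_t\in\mathbb R$ be continuous functions of $m_t$, determined by $x_t$ and the past. Let $\eta>0$ satisfy $\eta|G_t|\le1/2$. Then*
$$\Bigl\|\sum_te_tG_tg_t\Bigr\|_\infty\preccurlyeq\frac{\ln(2N)}\eta+\eta\sum_tv_tG_t^2 .$$

**Proof.** Let $\bar g_t=(g_t,-g_t)$, and let $p_t$ be the probability vector with coordinates proportional to $\exp(\eta\sum_{s<t}e_sG_s\bar g_{s,j})$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, the logarithm of the total weight grows at time $t$ by at most $\eta e_tG_t\,p_t\cdot\bar g_t+\eta^2e_t^2G_t^2$. Summing and using (3),
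$$\Bigl\|\sum_te_tG_tg_t\Bigr\|_\infty\le\frac{\ln(2N)}\eta+\eta\sum_tv_tG_t^2+\sum_te_t\bigl(G_t\,p_t\cdot\bar g_t-2\eta m_tG_t^2\bigr).\qquad∎$$

The last lemma turns a forecaster into a test.

**Lemma 3.** *Let $d$ and $U$ be at most polynomial in $T$, let $T_0\le T$, and let $g/\sqrt T\to\infty$. Consider random data $(x_t,y_t)_{t\le T_0}$ with i.i.d. labels of known law, and set $H=\min_p\mathbb E|y_1-p|^\alpha$. Assume that:*

- *in the null model, the inputs are independent of the labels;*
- *in the planted model, $\min_{u\in B_1(U)}\sum_{t\le T_0}\psi(y_t,u\cdot x_t)\le T_0H-g$ with probability tending to $1$.*

*If an efficient forecaster satisfies $R_F(\psi;d,T,U)\le g/2$ for all large $T$, then a polynomial-time test distinguishes the two models with error probability tending to $0$.*

**Proof.** Let $\bar L$ be the loss of $F$ on the first $T_0$ rounds, averaged over its internal randomization. Let $\hat L$ be the average of this loss over $T$ independent runs on the same data. Then $\mathbb E(\hat L-\bar L)^2=O(T)$. The test answers "planted" if $\hat L\le T_0H-g/4$.

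In the planted model, complete the sequence with rounds $(x_t,y_t)=(0,0)$, on which the benchmark vanishes. The regret bound gives $\bar L\le T_0H-g/2$ with probability tending to $1$.

In the null model, the $t$-th term of $\bar L$ is bounded. Its conditional mean, given all inputs and the earlier labels, is at least $H$. So $\bar L-T_0H$ is bounded from below by a centered martingale with variance $O(T)$.

Since $g/\sqrt T\to\infty$, Chebyshev's inequality shows that both error probabilities tend to $0$. ∎
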